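# LAGUERRE ESTIMATION UNDER DEPENDENT MULTIPLICATIVE AND ADDITIVE NOISES: A SHARP IDENTIFIABILITY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $T=UX+V$, where $X$ and $V$ are nonnegative, $U$ is uniform on $[0,1]$ and $X$ is independent of $(U,V)$. The joint law of $(U,V)$ is known, but the dependence between $U$ and $V$ is arbitrary. Let the nondecreasing sequence $Q_k\ge1$ bound the quantile of order $1-1/k$ of $V$. We prove that the law of $X$ is identifiable for every such noise if and only if $\sum_k(kQ_k)^{-1/2}=\infty$. In particular $\mathbb EV<\infty$ always suffices, and the critical tail is $(\log b)^2/b$. Let $\Lambda(N)$ be the square of the $N$-th partial sum of the series. On a Sobolev-Laguerre ball of index $s$, the largest squared $\mathbb L^2$-distance between two indistinguishable densities has exact order $\Lambda(\infty)^{-s}$. A Laguerre projection estimator has risk $O(\Lambda(\log n)^{-s})$ without knowledge of $s$. This rate is minimax for the least favourable noise when $Q_k=k\log^\beta(ek)$, $0\le\beta\le2$. For $Q_k=k^{1/p}$, $p>1$, the minimax rate is logarithmic, and we determine its exponent up to a factor two.

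**Keywords.** Carleman condition. Dependent noises. Identifiability. Laguerre basis. Multiplicative censoring.

**MSC2020.** 62G07, 62E10.

## 1. Introduction

This paper determines when a nonnegative variable can be recovered after corruption by multiplicative censoring and by an additive noise, if the two noises depend on each other. The observations are
$$T_i=U_iX_i+V_i,\qquad i=1,\dots,n.\tag{1}$$
The $X_i$ are *i.i.d.* and nonnegative, with unknown law. The pairs $(U_i,V_i)$ are *i.i.d.*, independent of the $X_i$, with a known law $\nu$ under which $U$ is uniform on $[0,1]$ and $V\ge0$.

The case $V=0$ is the multiplicative censoring model of Vardi (1989), treated on the Laguerre basis by Belomestny *et al.* (2016). Mabon (2017) uses that basis for a purely additive noise. Comte and Genon-Catalot (2017) combine the two noises in two ways, $XU+V'$ and $(X+V')U$, with $V'$ independent of $U$. These are the cases $V=V'$ and $V=UV'$ of (1). In both, the observation operator is a product of two injective operators, which are inverted one after the other. Benjrada *et al.* (2026) study a concave distribution function under independent additive noise, which corresponds to the first case. For general multiplicative noise alone, Mellin methods give identifiability and rates (Belomestny and Goldenshluger (2017), Brenner Miguel *et al.* (2023)).

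For a general law $\nu$ there is no such factorization, and neither the Fourier nor the Mellin transform diagonalizes the problem. It is then unclear whether the law of $T$ determines that of $X$ at all. This is a completeness question of the kind met in instrumental models (D'Haultfœuille (2011)). We know of no earlier answer for (1).

First, we give an exact criterion. Consider all noises with $\mathbb P(V>Q_k)\le1/k$ for every $k$. All of them identify the law of $X$ if and only if
$$\sum_{k\ge1}\frac1{\sqrt{kQ_k}}=+\infty.\tag{2}$$
No assumption is made on the law of $X$. The series resembles the one in Carleman's (1926) theory of quasi-analytic classes, but it involves the quantiles of the noise rather than the moments of the unknown law. Quasi-analyticity is also used by Gaillac and Gautier (2021) for the converse problem, where $X$ is observed and the law of the coefficients is unknown.

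Second, the same series measures how much is identified. Its square is, up to a constant, a number of Laguerre coefficients which are determined with exponentially small error. It also gives the exact order of the worst remaining ambiguity.

Finally, its partial sums govern estimation. We build a projection estimator valid for every dependence structure and prove lower bounds for the least favourable one. The polynomial rates available for independent Gamma noise do not extend to arbitrary dependence.

Section 2 fixes the notation. Section 3 deals with identifiability and Section 4 with estimation. Section 5 discusses the scope of the results. Proofs are in Section 6, and two standard inequalities are recalled in the Appendix.

## 2. About the basis and the noise classes

### 2.1. Laguerre basis and spaces

Let $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, where $L_j$ is the Laguerre polynomial. These functions are bounded by $\sqrt2$ and form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$, whose norm is written $\|\cdot\|$. For a law $P$ put $a_j(P)=\int\varphi_j\,dP$, and for a function $h$ put $a_j(h)=\int\varphi_jh$. Set
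$$h_m=\sum_{j<m}a_j(h)\varphi_j,\qquad |h|_s^2=\sum_jj^sa_j^2(h).$$
For $s,D>0$, let $\mathcal F^s(D)$ be the set of probability densities $f\in\mathbb L^2(\mathbb R^+)$ with $|f|_s^2\le D$.

The characterization of these spaces in Comte and Genon-Catalot (2015; 2017, Section 2.2) gives, for an integer $L$ and a smooth $h$,
$$|h|_L\le C_L\sum_{0\le j\le i\le L}\|x^{i/2}h^{(j)}\|.\tag{3}$$

### 2.2. Noise classes

An *envelope* is a nondecreasing sequence $Q=(Q_k)_{k\ge1}$ in $[1,+\infty]$ with $Q_1=1$. Define
$$\mathcal N(Q)=\{\nu:\ U\text{ uniform on }[0,1],\ V\ge0,\ \mathbb P(V>Q_k)\le1/k\ \text{ for all }k\}\tag{4}$$
and
$$\Lambda(N)=\Big(\sum_{1\le k\le N}(kQ_k)^{-1/2}\Big)^2,\qquad1\le N\le\infty.\tag{5}$$
Thus $1\le\Lambda(N)\le4N$. Only the marginal laws are constrained in (4). The constraint for $k=1$ is empty, so $Q_1=1$ is just a normalization.

We write $\nu\circ P$ for the law of $T$ when $X$ has law $P$, and extend this notation linearly to integrable functions. We call $\nu$ *identifying* if $P\mapsto\nu\circ P$ is injective on the set of all laws on $\mathbb R^+$. With $\mathcal L_P(z)=\int e^{-zx}dP(x)$, we have
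$$\mathcal L_{\nu\circ P}(z)=\mathbb E\big[e^{-zV}\mathcal L_P(Uz)\big].\tag{6}$$

## 3. Identifiability when the $T_i$'s are observed

### 3.1. Stability and counterexamples

All our results follow from two propositions. The first holds uniformly over dependence structures.

**Proposition 3.1.** *There are numerical constants $c,C>0$ with the following property. Let $\nu\in\mathcal N(Q)$ and $1\le N\le\infty$. Let $P,P'$ be laws on $\mathbb R^+$ such that*
$$\sup_{z>0}|\mathcal L_{\nu\circ P}(z)-\mathcal L_{\nu\circ P'}(z)|\le e^{-N}.$$
*Then $|a_j(P)-a_j(P')|\le C2^je^{-c\Lambda(N)}$ for all $j\ge0$.*

The second goes in the opposite direction. Its part (ii) uses the condition
$$k\mapsto k^{-1/p}Q_k\ \text{ is nondecreasing for some }p\in(0,\infty).\tag{7}$$

**Proposition 3.2.** *Let $s,D>0$.*

(i) *If $\Lambda(\infty)<\infty$, there exist $\nu\in\mathcal N(Q)$ and $f_\pm\in\mathcal F^s(D)$ such that*
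$$\nu\circ f_+=\nu\circ f_-,\qquad\|f_+-f_-\|^2\ge c\Lambda(\infty)^{-s},$$
*where $c>0$ depends only on $s,D$.*

(ii) *Assume (7) and let $0<\eta<1/2$. For every integer $N\ge1$ there exist $\nu\in\mathcal N(Q)$ and $f_\pm\in\mathcal F^s(D)$ such that*
$$\|\nu\circ f_+-\nu\circ f_-\|_1\le Ce^{-cN^\eta},\qquad\|f_+-f_-\|^2\ge c\Lambda(N)^{-s},$$
*where $c,C>0$ depend only on $s,D,p,\eta$.*

### 3.2. The criterion

**Theorem 3.1.** *Let $Q$ be any envelope. Every $\nu\in\mathcal N(Q)$ is identifying if and only if (2) holds. Moreover, for all $s,D>0$,*
$$c\Lambda(\infty)^{-s}\le\sup\big\{\|f-g\|^2:\ \nu\in\mathcal N(Q),\ f,g\in\mathcal F^s(D),\ \nu\circ f=\nu\circ g\big\}\le C\Lambda(\infty)^{-s},$$
*where $c,C>0$ depend only on $s$ and $D$, and $\infty^{-s}=0$.*

Taking $Q_k$ of order $k\log^\beta(ek)$ gives the following statement.

**Corollary 3.1.** *If $\mathbb P(V>b)=O((\log b)^2/b)$, and in particular if $\mathbb EV<\infty$, the law of $X$ is identifiable in (1), whatever the dependence between $U$ and $V$. For every $\beta>2$ there is a non-identifying noise with $\mathbb P(V>b)=O((\log b)^\beta/b)$.*

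**Remark 3.1.** The noises $V=V'$ and $V=UV'$ of the introduction are identifying for every law of $V'$. The threshold is therefore an effect of the dependence.

**Remark 3.2.** Infinite values of $Q_k$ describe outliers. Suppose we only assume $\mathbb P(V>1)\le1/k_0$ for an integer $k_0$. Then $\Lambda(\infty)\asymp k_0$, and the supremum in Theorem 3.1 has exact order $k_0^{-s}$.

## 4. Projection estimator of $f$ in the Laguerre basis

### 4.1. Estimator and upper risk bound

Assume that $X$ has a density $f\in\mathbb L^2(\mathbb R^+)$. We estimate its coefficients by minimum distance, a device going back to Deely and Kruse (1968) for mixtures.

Let $d_K$ be the Kolmogorov distance and $\mathbb P_n$ the empirical law of the $T_i$. Enumerate as $(P_l)$ the finitely supported laws on $\mathbb R^+$ with rational atoms and weights. Let $\hat P$ be the first one such that
$$d_K(\nu\circ\hat P,\mathbb P_n)\le\inf_ld_K(\nu\circ P_l,\mathbb P_n)+n^{-1/2},$$
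and define
$$\hat f_m=\sum_{j=0}^{m-1}a_j(\hat P)\varphi_j.\tag{8}$$

**Theorem 4.1.** *There are numerical constants $\kappa_0,c,C>0$ such that the following holds. For every envelope $Q$, every $\nu\in\mathcal N(Q)$, $n\ge3$ and $m=\lceil\kappa_0\Lambda(\log n)\rceil$,*
$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+Ce^{-c\Lambda(\log n)}.$$
*Hence, under (2), $\hat f_m$ is consistent for every square integrable density. In all cases its risk on $\mathcal F^s(D)$ is at most $C(s,D)\Lambda(\log n)^{-s}$.*

The dimension $m$ depends neither on $s$ nor on $D$, so no model selection step is needed.

### 4.2. Lower bound and rates

The minimax risk for the least favourable known noise is
$$\mathcal R_n=\sup_{\nu\in\mathcal N(Q)}\ \inf_{\hat f}\ \sup_{f\in\mathcal F^s(D)}\mathbb E\|\hat f-f\|^2.$$

**Theorem 4.2.** *If $\Lambda(\infty)<\infty$, then $\lim_n\mathcal R_n\asymp\Lambda(\infty)^{-s}$. If (7) holds, then for every $\kappa>2$ and $n$ large enough,*
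$$c\,\Lambda\big((\log n)^\kappa\big)^{-s}\le\mathcal R_n\le C\Lambda(\log n)^{-s},$$
*where $c,C>0$ depend only on $s,D,p,\kappa$.*

Evaluating (5) gives explicit rates.

**Corollary 4.1.**

- *If $Q_k=k\log^\beta(ek)$ with $0\le\beta<2$, then $\mathcal R_n\asymp(\log\log n)^{-(2-\beta)s}$.*
- *If $Q_k=k\log^2(ek)$, then $\mathcal R_n\asymp(\log\log\log n)^{-2s}$.*
- *If $Q_k=k^{1/p}$ with $p>1$, then for every $\kappa>2$,*
$$(\log n)^{-\kappa s(1-1/p)}\lesssim\mathcal R_n\lesssim(\log n)^{-s(1-1/p)}.$$

*The upper bounds are attained by (8).*

## 5. Concluding remarks

Criterion (2) is necessary and sufficient for the class $\mathcal N(Q)$. When the series converges, we construct one non-identifying noise whose tail lies below the envelope. We do not claim that every prescribed marginal law of $V$ with a convergent series admits a non-identifying coupling.

Strong prior information on $X$ restores uniqueness. Suppose $P\ne P'$ both have an exponential moment. Then $\mathcal L_P-\mathcal L_{P'}$ is analytic at $0$, so it has a constant sign on some interval $(0,z_0)$, and (6) shows that $\nu\circ P\neq\nu\circ P'$. A Sobolev-Laguerre ball carries no such information.

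For $Q_k=k^{1/p}$ with $p>1$, a factor two remains between the exponents of our bounds, and we have not closed this gap. The noise used in the lower bound depends on $n$, as the definition of $\mathcal R_n$ allows.

## 6. Proofs

### 6.1. Preliminary formulae

Put $d_j=(2^j/Q_{2^j})^{1/2}$. Then $d_0=1$ and $d_{j+1}\le\sqrt2d_j$. The sum of $(kQ_k)^{-1/2}$ over $2^j\le k<2^{j+1}$ lies between $d_{j+1}/2$ and $d_j$. Hence, with numerical constants,
$$\Lambda(N)^{1/2}\asymp\sum_{2^j\le N}d_j,\qquad\Lambda(2N)\asymp\Lambda(N).\tag{9}$$
The generating function of the Laguerre polynomials gives
$$\sum_{j\ge0}a_j(P)u^j=\frac{\sqrt2}{1-u}\,\mathcal L_P\Big(\frac{1+u}{1-u}\Big),\qquad|u|<1.\tag{10}$$

### 6.2. Proof of Proposition 3.1

Let $F=\mathcal L_P-\mathcal L_{P'}$. It is holomorphic and bounded by $2$ on $\{\Re z>0\}$, and $F(0+)=0$. We build a weight such that a large weighted maximum of $|F|$ must be attained on the real axis. This way of locating a maximum is classical for weighted polynomials (Saff and Totik (1997)). Near the maximum, $F$ oscillates too slowly for cancellation to occur in (6).

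**Step 1. The weight.** For $r,t>0$ and $\Re z\ge0$, $z\ne0$, let
$$G(z,t)=\log\Big|\frac{z+t}{z-t}\Big|,\qquad\Psi_r(z)=\int_0^rG(z,t)\frac{dt}t.$$
The function $\Psi_r$ is continuous, harmonic off $(0,r]$ and zero on the imaginary axis. It satisfies $0\le\Psi_r\le\int_0^\infty G(1,t)\,dt/t=\pi^2/2$. On $(0,\infty)$ it is locally absolutely continuous, with
$$-\Psi_r'(t)=G(t,r)/t\ge2\min(1/r,\ r/t^2).$$

Let $\delta=e^{-7}/3$ and fix a power of two $K\ge20/\delta^2$. Put $b_j=Q_{K2^j}$. Take $J\ge1$ such that $6\cdot2^J\le N$ and $b_J<\infty$. If there is no such $J$, then $\Lambda(N)$ is bounded by a numerical constant and the result is trivial. For $1\le j\le J$ set
$$\Sigma_j=\sum_{i=j}^J(2^i/b_i)^{1/2},\qquad r_j=\frac{\Sigma_j}{8K(2^jb_j)^{1/2}},\qquad\Psi=\sum_{j=1}^J2^{j-1}\Psi_{r_j},$$
and let $\Sigma_{J+1}=r_{J+1}=0$. The $r_j$ decrease and $\Psi\le5\cdot2^J$. Also,
$$\sum_{i\ge j}2^{i-1}r_i=\frac1{16K}\sum_{i\ge j}(\Sigma_i-\Sigma_{i+1})\Sigma_i\ge\frac{\Sigma_j^2}{32K}.\tag{11}$$

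If $2r_{j+1}<t\le2r_j$ and $i\ge j$, then $-\Psi_{r_i}'(t)\ge r_i/(2r_j^2)$. So $-\Psi'(t)\ge\Sigma_j^2/(64Kr_j^2)=K2^jb_j$. Since $2^jb_j$ increases with $j$,
$$-\Psi'(t)\ge K2^jb_j\qquad\text{for almost all }t\in(0,2r_j].\tag{12}$$

**Step 2. The maximum.** The function $|F|e^\Psi$ attains its maximum $M$ over $(0,r_1]$ at some point $z$. On the half-plane slit along $(0,r_1]$, the function $\log|F|+\Psi$ is subharmonic and bounded above. The maximum principle, with exceptional boundary points $0$ and $\infty$, gives $|F|e^\Psi\le\max(2,M)$ on the whole half-plane. Assume that $M>2$ and, changing sign if needed, that $F(z)>0$.

Let $j$ be the largest index with $z\le2r_j$. Put $\tau=2^j$, $b=b_j$ and $\rho=K\tau b$. We have $\Psi=\int G(\cdot,t)\mu(t)\,dt$, where $0\le\mu(t)\le2\tau/z$ for $t>z/2$. On the disc $|\zeta-z|<z/\tau$ define
$$\Psi_0(\zeta)=\int_{|t-z|<z/\tau}\log\frac{2z}{\tau|\zeta-t|}\,\mu(t)\,dt.$$
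Then $0\le\Psi_0\le4(1+\log2)<7$. The difference $\Psi-\Psi_0$ is harmonic and symmetric about the real axis. It is therefore the real part of a holomorphic function $\phi$ which is real on that axis.

On the disc $|Fe^\phi|\le M$, and at its centre $Fe^\phi\ge e^{-7}M$. By Cauchy's estimate, $Fe^\phi\ge\delta M$ on $[z',z]$, where $z'=(1-\delta/\tau)z$. Thus $F\ge\delta Me^{-\Psi}$ there. With $M'=Me^{-\Psi(z')}$, inequality (12) yields
$$F(t)\ge\delta M'e^{\rho(t-z')}\ \text{ on }[z',z],\qquad|F(t)|\le M'e^{-\rho(z'-t)}\ \text{ on }(0,z'].\tag{13}$$

**Step 3. Using the data.** Let $h(u,y)=\mathbb E(e^{-yV}\mid U=u)$. As $U$ is uniform,
$$H(y):=y\,\mathbb E[e^{-yV}F(Uy)]=\int_0^yh(t/y,y)F(t)\,dt,$$
and $|H(y)|\le ye^{-N}$ by (6). We write
$$H(z)-H(z')=\int_{z'}^zh(t/z,z)F(t)\,dt+\int_0^{z'}\big[h(t/z,z)-h(t/z',z')\big]F(t)\,dt.$$

Recall that $\mathbb P(V>b)\le1/(K\tau)$. In the first integral, keep only the event $\{U>1-\delta/(2\tau),\ V\le b\}$. Since $\rho z\delta/(2\tau)\ge zb$, (13) bounds this integral from below by
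$$z\delta M'(\delta/2-1/K)/\tau.$$

For $y\in\{z,z'\}$ we have $0\le1-h(t/y,y)\le\mathbb P(V>b\mid U=t/y)+yb$. Consequently,
$$\int_0^{z'}[1-h(t/y,y)]e^{-\rho(z'-t)}dt\le\frac y{K\tau}+\frac{yb}\rho\le\frac{2z}{K\tau}.$$
The second integral is thus at most $4zM'/(K\tau)$ in absolute value.

By the choice of $K$, we get $2e^{-N}\ge\delta^2M'/(4\tau)$. Hence
$$M\le8\delta^{-2}\,2^Je^{5\cdot2^J-N}\le8\delta^{-2}.$$
In all cases, $|F|\le Ce^{-\Psi}$ on the half-plane.

**Step 4. Conclusion.** Let $\zeta=(1+u)/(1-u)$ with $|u|\le1/2$. For $t\le1$ we have $G(\zeta,t)\ge2t\Re\zeta/|\zeta+t|^2\ge t/24$. Therefore
$$\Psi(\zeta)\ge c\sum_j2^j\min(r_j,1)\ge c'\Sigma_1^2.$$
The last inequality is (11) if $r_1\le1$. Otherwise, let $j$ be the last index with $r_j>1$, and combine (11) with $\Sigma_1\le4\cdot2^{j/2}+\Sigma_{j+1}$.

Take $J$ maximal, or let $J\to\infty$ if there is no maximal value. By (9), $\Sigma_1^2\ge c\Lambda(N)-C$. So $|F(\zeta)|\le Ce^{-c\Lambda(N)}$, and Cauchy's formula in (10) ends the proof. □

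### 6.3. Proof of Proposition 3.2

We choose a signed density whose Laplace transform oscillates near $0$. Given $U$, the variable $V$ will lie near one of three values. These values and their probabilities are tuned so that their contributions to (6) have nearly equal moduli, with phases $2\pi/3$ apart. A small correction then makes the cancellation exact.

In case (i), put $N=\infty$, $p=2$ and $\alpha=1/2$. In case (ii), increase $p$ to an integer $\ge2$, and choose $\alpha\in(0,1)$ with $\alpha^2/2\ge\eta$. Fix an integer $L\ge\max(s,2)$ and put $M=2L+1$.

We shall choose $K$ large and then $\varepsilon$ small, both independently of $Q$ and $N$. Constants in $O(\varepsilon)$ may depend on $K$. No constant depends on $Q$ or $N$, and none depends on $\varepsilon$ before Step 6.

**Step 1. Slowly varying functions.** For complex $k$ with $|\arg k|<7\pi/8$, set
$$d(k)=\sum_{2^j\le N}\frac{d_j}{\cosh\big(\varepsilon\log(2^{-j}(1+k))\big)},\qquad S(k)=\int_k^\infty\frac{d(t)}{1+t}\,dt,\qquad\ell=dS,\qquad R=S/d.$$
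Each term of $d$ has argument $O(\varepsilon)$, and its logarithmic derivative with respect to $\log(1+k)$ is $O(\varepsilon)$. These two properties pass to $d$, to $S(k)=\int_1^\infty d(u(1+k)-1)\,du/u$, and then to $\ell$ and $R$. If $g$ is any of these four functions, it follows that
$$\arg g=O(\varepsilon),\qquad\log\frac{g(k)}{g(k')}=O(\varepsilon)\Big(1+\Big|\log\frac{1+|k|}{1+|k'|}\Big|\Big).\tag{14}$$
On the positive axis $|(1+k)d'/d|\le\varepsilon$, so $R\ge1/\varepsilon$ there, and $|R|\ge1/(2\varepsilon)$ in the sector. Moreover $d(0)\ge1$, and $\varepsilon^2S(0)^2\asymp\Lambda(N)$ by (9).

Let $W(k)=\int_0^kdt/\ell(t)$. By (14),
$$W(k)=\frac k{\ell(k)}(1+O(\varepsilon)),\qquad\frac{kW'(k)}{W(k)}=1+O(\varepsilon).$$
Thus $\log W$ is a univalent function of $\log k$ on a strip, and $\arg W(k)=\arg k+O(\varepsilon)$. So $W$ has a holomorphic inverse $\theta$ on $\{|\arg w|<5\pi/6\}$, with $\theta'=\ell\circ\theta$. Define
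$$\lambda(w)=S(\theta(w))^2=R(\theta(w))\,\theta'(w),\qquad\Gamma(w)=\int_0^w\lambda.$$

**Step 2. The signed density.** Put $\gamma=\ell(0)$, $a=d(0)^2$ and $A(u)=u^Me^{-\sqrt u}$. Note that $1\le a\le\gamma$ and $\gamma^2/a=S(0)^2$. Let
$$F(z)=A(z/\gamma)\,e^{-\Gamma(1/z)}\cos\theta(1/z).$$
We first show that
$$|e^{-\Gamma(w)\pm\mathrm i\theta(w)}|\le Ce^{-\theta(|w|)/2},\qquad\Re w\ge0.\tag{15}$$

By symmetry, take $w=xe^{\mathrm i\phi}$ with $0\le\phi\le\pi/2$, and let $k=\theta(w)$. Differentiating $\lambda$ gives
$$w\lambda'(w)=-2\theta'(x)\frac k{1+k}(1+O(\varepsilon)).$$
Integrate in $\phi$. We find $|\Im\lambda(w)|\le C\theta'(x)$ for all $x$, and $-\Im\lambda(w)\ge\frac32\phi\,\theta'(x)$ when $\theta(x)\ge10$. Also $\Re\lambda(w)\ge\theta'(x)/(2\varepsilon)$. Hence
$$\partial_x\Re\Gamma(xe^{\mathrm i\phi})=\cos\phi\,\Re\lambda-\sin\phi\,\Im\lambda$$
is always at least $-C\theta'(x)$, and is at least $2\theta'(x)$ when $\theta(x)\ge10$. So $\Re\Gamma(w)\ge2\theta(x)-C$. Since $|\theta(w)|\le\frac32\theta(x)$, (15) follows.

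The bound on $|\Im\lambda|$ also gives $\Re\Gamma(\pm\mathrm ix)\le C\theta(x)$. Therefore $|F(\mathrm ix)|\ge c$ for $2\gamma\le x\le3\gamma$.

By Cauchy's estimates, the $i$-th derivatives of $\Gamma(1/z)$ and $\theta(1/z)$ are $O(S(0)^2|z|^{-i-1})$ on the half-plane, for $i\ge1$. With $u=|z|/\gamma$, this and (15) give, for $i,j\le L$,
$$|\partial_z^i(z^jF(z))|\le Ca^{-i}\gamma^j(1+u^{-2})^iu^{M+j}e^{-\sqrt u/2}.$$
By the Paley-Wiener and Plancherel theorems, $\gamma^{-1/2}F$ is the Laplace transform of a smooth real function $\psi$ supported in $\mathbb R^+$, and
$$\int\psi=0,\qquad\|\psi\|\ge c,\qquad\|(1+ax)^L\psi^{(j)}\|\le C\gamma^j\quad(j\le L).\tag{16}$$

We also need a smooth majorant. Let $\psi_1=(1+ax)^L\psi$, and let $\varrho\ge\mathbf 1_{[-1,1]}$ be smooth with compact support. Set
$$\psi^*(x)=(1+ax)^{-L}\int\big(\gamma|\psi_1|+|\psi_1'|\big)(t)\,\varrho(\gamma(x-t))\,dt,\qquad x\ge0.$$
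Since $|\psi_1(x)|\le\int_x^{x+1/\gamma}(\gamma|\psi_1|+|\psi_1'|)$, we have $|\psi|\le\psi^*$. By Young's inequality, $\psi^*$ satisfies the last bound in (16). In particular $\int(1+x)\psi^*\le C$.

By (3), $|\psi|_L+|\psi^*|_L\le CS(0)^L$. Hölder's inequality then gives
$$|\psi|_s+|\psi^*|_s\le CS(0)^s.\tag{17}$$

**Step 3. The three branches.** Set
$$\Delta(v,w)=\Gamma((1+v)w)-\Gamma(w),\qquad\Delta_1(v,w)=\partial_w\big(w\Delta(v,w)\big)=\int_w^{(1+v)w}\big(2\lambda(x)+x\lambda'(x)\big)dx.$$
Let $|\arg w|\le3\pi/4$, $k=\theta(w)$ and $v=t/k$, where either $t>0$, or $t$ is complex with $|t-K|\le6$. We write $[t]$ for any quantity with argument $O(\varepsilon)$ and modulus $\exp\{O(\varepsilon)(1+|\log|t||)\}$.

The segment from $w$ to $(1+v)w$ consists of the points $(k+t')w/k$ with $t'\in[0,t]$. Here $\arg(w/k)=O(\varepsilon)$ and $|k+t'|\asymp|k|+|t'|$, so the segment lies in the domain of $\theta$. Treating $|k|\le1$ and $|k|>1$ separately, Step 1 shows that along the segment
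$$c(1+|k|)\le1+|\theta|\le C(1+|k|)(1+|t|)^2.$$
Put $y=\theta((1+v)w)-k$. Integrating (14) along the segment, we obtain
$$y=t[t],\qquad\Delta=R(k)\,t[t],\qquad\Delta_1=2R(k)\,t[t],\qquad|y|\le C\varepsilon|\Delta|.\tag{18}$$
The last bound uses $|\theta'|\le2\varepsilon|\lambda|$. In particular,
$$B(w):=\frac1w\int_0^w\Delta_1\big(K/\theta(x),x\big)\,dx=2KR(k)(1+O(\varepsilon)).$$

For $i=0,1,2$ put $K_i=K-2\pi i/3$ and $\sigma_i(v)=W(K_i/v)$. Define $l_i(v)$ and $q_i(v)$ by requiring that
$$z\mapsto l_i(v)-q_i(v)z\quad\text{is the tangent to}\quad z\mapsto\Delta(v,1/z)-B(1/z)\quad\text{at }z=1/\sigma_i(v).$$
Explicitly,
$$l_i=\Delta_1(v,\sigma_i)-\Delta_1(Kv/K_i,\sigma_i),\qquad q_i=\sigma_i\big(l_i-\Delta(v,\sigma_i)+B(\sigma_i)\big).$$
So $l_0=0$, and (18) gives
$$l_i=-2(K-K_i)R(K_i/v)(1+O(\varepsilon)),\qquad q_i=K_i\sigma_iR(K_i/v)(1+O(\varepsilon)).\tag{19}$$
For $v>0$ these quantities are real and $q_i\ge\sigma_i>0$. For all the values of $v$ used below,
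$$\Pi(v):=\sum_{i=0}^2e^{l_i(v)}=1+O(e^{-c/\varepsilon}).$$

**Step 4. Laplace's method.** From now on $|\arg w|\le2\pi/3$, and still $k=\theta(w)$, $v=t/k$. Let
$$E_i(t)=l_i(v)-q_i(v)/w-\Delta(v,w)+B(w).$$
Since $\sigma_i(v)/w=(K_i/t)[t]$, formulas (18) and (19) yield
$$E_i(t)=R(k)\Big\{2K[1]-2(K-K_i)[t]-\frac{K_i^2}t[t]-t[t]\Big\}.\tag{20}$$
On compact sets of $t$, the braces equal $-(t-K_i)^2/t+O(\varepsilon)$.

At $t=K_i$ we have $\sigma_i(v)=w$. By the tangency in Step 3, $E_i$ has a zero of order at least two at this point. Divide the error term by $(t-K_i)^2$ and apply the maximum principle on the disc $|t-K_i|\le1$. This gives
$$E_i(t)=-R(k)\frac{(t-K_i)^2}t(1+O(\varepsilon)),\qquad|t-K_i|\le1.\tag{21}$$

For $t>0$ outside this disc and $\varepsilon$ small,
$$\Re E_i(t)+|y|\le-c|R(k)|(t^{1/2}+t^{-1/2}).\tag{22}$$
On compact sets, this follows from the limit just found. For $t$ large or small, the three subtracted terms in (20) have argument $O(\varepsilon)$, one of them has modulus at least $c\max(t,1/t)^{3/4}$, and $|y|\le C\varepsilon|\Delta|$.

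Consider the amplitude
$$\mathcal A(t)=\frac{A(u_t)}{(1+v)^2\,\Pi(v)},\qquad u_t=\frac1{\gamma(1+v)w}=\frac{\ell(k)(1+O(\varepsilon))}{\ell(0)(k+t)}.$$
We have
$$\frac{\mathcal A(t)}{\mathcal A(K)}=\Big(\frac{k+K}{k+t}\Big)^{M+2}e^{\sqrt{u_K}-\sqrt{u_t}}\,\big(1+O(e^{-c/\varepsilon})\big).$$
Here $\Re\sqrt{u_t}\ge0$ for $t>0$. For $t\ge K/2$ we have $|u_t|\le CK^{-1/2}$, with $C$ independent of $K$. So the ratio is $O((1+K/t)^{M+2})$. On $|t-K|\le6$ it tends uniformly to $1$ as $\varepsilon\to0$ and then $K\to\infty$.

Introduce
$$\omega(b)=p(1+b)^{-p-1},\qquad\chi(\zeta)=\frac{\zeta^p}{(1+\zeta)^{p+1}},\qquad g(\zeta)=e^{1-(1+\zeta)^\alpha}.$$
Let $\hat\omega$ be the Laplace transform of the density $\omega$. The function $g$ is the Laplace transform of a tempered stable variable $Z'\ge0$, which has moments of all orders. For $\phi\in\{\hat\omega,\chi\}$ define the $\mathbb C^2$-valued integral
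$$I_i^\phi(w)=\int_0^\infty e^{E_i(t)}\frac{\mathcal A(t)}{\mathcal A(K)}\,(g\phi)\Big(\frac{\sigma_i(v)}w\Big)\,(\cos y,\ \sin y)\,dt.$$
The factor $g\phi$ is bounded, because $\arg(\sigma_i/w)=O(\varepsilon)$. By (21) and (22), $I_i^\phi$ is holomorphic in $w$. It is real for $w>0$.

By (22), the region $|t-K_i|>1$ contributes $O(e^{-c|R(k)|})$. In the remaining region, substitute $t=K_i+x|R(k)|^{-1/2}$ and use (21) with dominated convergence. Since $|R|\ge1/(2\varepsilon)$, we obtain
$$I_i^\phi(w)=\Big(\frac{\pi K}{|R(k)|}\Big)^{1/2}(g\phi)(1)\,\big(\mathbf e_i+o(1)\big),\qquad\mathbf e_i=(\cos K_i,\ \sin K_i).\tag{23}$$
The term $o(1)$ tends to zero as $\varepsilon\to0$ and then $K\to\infty$, uniformly in $w$, $Q$ and $N$.

**Step 5. Exact cancellation and positivity.** We have $\mathbf e_0+\mathbf e_1+\mathbf e_2=0$ and $|\det(\mathbf e_1,\mathbf e_2)|=\sqrt3/2$. By (23) and Cramer's rule, the system
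$$r_1(z)I_1^\chi(1/z)+r_2(z)I_2^\chi(1/z)=-\sum_{i=0}^2I_i^{\hat\omega}(1/z)\tag{24}$$
has a solution which is holomorphic on $|\arg z|\le2\pi/3$ and real for $z>0$. Moreover $r_*=\max_i\sup|r_i|$ can be made arbitrarily small. Put $r_0=0$.

We absorb this signed correction into the density $\omega$, in the spirit of Ruzsa and Székely (1983). For $\sigma,b>0$ let
$$\omega_{i,\sigma}(b)=\frac1{2\pi\mathrm i}\int e^{b\zeta}r_i(\zeta/\sigma)\chi(\zeta)\,d\zeta,$$
where the contour consists of the rays $\arg\zeta=\pm2\pi/3$, oriented upwards. This function is real. By Cauchy's formula its Laplace transform is $r_i(\zeta/\sigma)\chi(\zeta)$.

For $b\ge1$, the bound $|\chi(\zeta)|\le C|\zeta|^p$ gives $|\omega_{i,\sigma}(b)|\le C_pr_*b^{-p-1}$. For $b<1$, replace the part $|\zeta|<1/b$ of the contour by a circular arc and use $|\chi(\zeta)|\le C/|\zeta|$. This gives $|\omega_{i,\sigma}(b)|\le C_pr_*$.

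Fix $K$ and $\varepsilon$ so that $|\omega_{i,\sigma}|\le\omega$ for all $\sigma$. Since $\chi(0)=0$, each $\omega+\omega_{i,\sigma}$ is a probability density bounded by $2\omega$.

We can now define the noise.

- Draw $U$ uniform on $[0,1]$ and put $v=1/U-1$.
- Choose $i\in\{0,1,2\}$ with probability $e^{l_i(v)}/\Pi(v)$.
- Draw $Z$ with density $\omega+\omega_{i,\sigma_i(v)}$, and draw $Z'$ independently.
- Set $V=q_i(v)+\sigma_i(v)(Z+Z')$.

Then
$$\mathbb E(e^{-zV}\mid v)=\frac1{\Pi(v)}\sum_ie^{l_i-q_iz}\,g(\sigma_iz)\big[\hat\omega(\sigma_iz)+r_i(z)\chi(\sigma_iz)\big].$$
The variable $v$ has density $(1+v)^{-2}$. For $z=1/w>0$ and $v=t/k$ we have $F(Uz)=A(u_t)e^{-\Gamma(w)-\Delta}\cos(k+y)$. Hence
$$\mathbb E[e^{-zV}F(Uz)]=\frac{\mathcal A(K)e^{-\Gamma(w)-B(w)}}k\ (\cos k,\ -\sin k)\cdot\sum_i\big(I_i^{\hat\omega}(w)+r_i(z)I_i^\chi(w)\big).$$
This vanishes by (24). So the law $\nu$ of $(U,V)$ satisfies $\nu\circ\psi=0$.

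**Step 6. The tail of $V$, and proof of (i).** For $x>0$ let $\tilde Q(x)=x/d(x)^2$. Its logarithmic derivative with respect to $\log x$ lies in $[3/4,5/4]$. If $2^j\le k<2^{j+1}$ and $k\le N$, then $d(k)\ge d_j/2$. So $\tilde Q(k)\le8Q_k$ for integers $k\le N$.

Let $\xi=1/v$, so that $\mathbb P(\xi>x)=1/(1+x)$. By (19),
$$V\le C\tilde Q(\xi)Y,\qquad Y=1+Z+Z',\qquad\mathbb P(Y>x\mid U)\le Cx^{-p}.\tag{25}$$
Since $3p/4>1$, we have $\mathbb E\min(\xi/x,1)^{3p/4}\le C/x$ for $x\ge1$. Separating the event $\{\xi>2k\}$, we get
$$\mathbb P\big(V>C_1\tilde Q(2k)\big)\le\frac1{2k}+\frac{CC_1^{-p}}k\le\frac1k$$
for $C_1$ large. Thus $\mathbb P(V>C_2Q_k)\le1/k$ for $k\le N$, with a constant $C_2$.

Replace $V$ by $V/C_2$, and $\psi,\psi^*$ by $\psi(C_2\,\cdot),\psi^*(C_2\,\cdot)$. The identity $\nu\circ\psi=0$ is preserved, and the bounds of Step 2 change only by constants. Put
$$f_\pm(x)=\Big(1-\delta\int\psi^*\Big)e^{-x}+\delta\big(\psi^*(x)\pm\psi(x)\big),\qquad\delta=c_0S(0)^{-s}.$$
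As $e^{-x}$ is proportional to $\varphi_0$, we have $|e^{-x}|_s=0$. By (17), $f_\pm\in\mathcal F^s(D)$ for $c_0$ small. Finally,
$$\|f_+-f_-\|^2=4\delta^2\|\psi\|^2\ge c\Lambda(N)^{-s}.$$
With $N=\infty$, this proves (i).

**Step 7. Proof of (ii).** Let $N$ be finite, and work before the rescaling by $C_2$. Define $V'=V$ on $\{\xi\le N\}$ and $V'=W(N)Z'$ on $\{\xi>N\}$. Let $\nu'$ be the law of $(U,V')$.

We have $V'\le C\tilde Q(\min(\xi,N))Y$. So the tail bound of Step 6 still holds for $k\le N$. For $k>N$ and $C_1$ large,
$$\mathbb P\big(V'>C_1\tilde Q(N)(k/N)^{1/p}\big)\le CC_1^{-p}\,\frac Nk\,\mathbb E\min(\xi/N,1)^{3p/4}\le\frac1k.$$
By (7), $\tilde Q(N)(k/N)^{1/p}\le8Q_k$. After rescaling by a constant, $\nu'$ therefore belongs to $\mathcal N(Q)$.

It remains to bound $\|\nu'\circ\psi\|_1$. Since $\nu\circ\psi=0$, the Fourier transform of $\nu'\circ\psi$ is
$$\mathbb E\big[(e^{-\mathrm ixV'}-e^{-\mathrm ixV})F(\mathrm iUx)\mathbf 1_{\xi>N}\big].$$
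On $\{\xi>N\}$ we have $\sigma_i\ge W(N)$. By the decay of $g$ and by (15), this transform has modulus at most
$$C\exp\big\{-c(W(N)|x|)^\alpha-\theta(1/|x|)/2\big\}.$$
Either $\theta(1/|x|)\ge\sqrt N$, or $W(N)|x|\ge W(N)/W(\sqrt N)\ge N^{\alpha/2}$, provided $\varepsilon$ was chosen small enough. Also $1/W(N)\le C\gamma\le CN$. Plancherel's theorem gives
$$\|\nu'\circ\psi\|\le Ce^{-cN^\eta}.$$

Moreover $\int(1+x)|\psi|\le C$ and $\mathbb EV'\le C\tilde Q(N)\le CN^2$. The Cauchy-Schwarz and Markov inequalities give, for every $x_0>0$,
$$\|\nu'\circ\psi\|_1\le C\sqrt{x_0}\,e^{-cN^\eta}+CN^2/x_0.$$
Take $x_0=e^{cN^\eta}$, and define $f_\pm$ as in Step 6. □

### 6.4. Proof of Theorem 3.1

Let $\nu\circ P=\nu\circ P'$, and apply Proposition 3.1 with $N=\infty$. Under (2), all Laguerre coefficients of $P$ and $P'$ agree, so $P=P'$ by (10).

If $\Lambda(\infty)<\infty$, Proposition 3.2(i) gives a non-identifying noise and the lower bound. For the upper bound, let $f,g\in\mathcal F^s(D)$ satisfy $\nu\circ f=\nu\circ g$. Then for all $m\ge1$,
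$$\|f-g\|^2\le4Dm^{-s}+C4^me^{-2c\Lambda(\infty)}.$$
Take $m=\lceil c\Lambda(\infty)/2\rceil$. □

### 6.5. Proof of Theorem 4.1

The law $\nu\circ f$ has a density and is a weak limit of laws $\nu\circ P_l$. It is therefore also their limit for $d_K$. It follows that
$$d_K(\nu\circ\hat P,\nu\circ f)\le2d_K(\mathbb P_n,\nu\circ f)+n^{-1/2}.$$
By (A.1), this is at most $3n^{-1/4}$ outside an event of probability at most $2e^{-2\sqrt n}$.

Since $\mathcal L_P(z)=\int_0^\infty ze^{-zx}P([0,x])\,dx$, the same bound holds for the difference of the Laplace transforms on $z>0$. Proposition 3.1 and (9) then give
$$|a_j(\hat P)-a_j(f)|\le C2^je^{-c_1\Lambda(\log n)}.$$
Small values of $n$ are covered by increasing $C$. On the exceptional event we use $|a_j(\hat P)-a_j(f)|^2\le8$. Thus
$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+C4^me^{-2c_1\Lambda(\log n)}+16me^{-2\sqrt n}.$$
Choose $\kappa_0=c_1/2$ and recall that $\Lambda(\log n)\le4\log n$. On $\mathcal F^s(D)$, we have $\|f-f_m\|^2\le Dm^{-s}$. □

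### 6.6. Proof of Theorem 4.2

The sequence $\mathcal R_n$ is nonincreasing, and the upper bounds come from Theorem 4.1. If $\Lambda(\infty)<\infty$, the lower bound follows from (A.2) and Proposition 3.2(i).

Under (7), choose $\eta<1/2$ with $\kappa\eta>1$. Apply Proposition 3.2(ii) with $N=\lfloor(\log n)^\kappa\rfloor$. Then $n\|\nu\circ f_+-\nu\circ f_-\|_1\to0$, and (A.2) gives the result. □

## Appendix A. Two standard inequalities

Let $\mathbb P_n$ be the empirical law of an *i.i.d.* sample of size $n$ from a law $\mu$ on $\mathbb R$. The Dvoretzky-Kiefer-Wolfowitz inequality (Massart (1990)) states that
$$\mathbb P\big(d_K(\mathbb P_n,\mu)>x\big)\le2e^{-2nx^2},\qquad x>0.\tag{A.1}$$

Le Cam's two-point bound states that every estimator $\hat f$ in model (1) satisfies
$$\max_\pm\ \mathbb E_{f_\pm}\|\hat f-f_\pm\|^2\ge\frac14\|f_+-f_-\|^2\Big(1-\frac n2\|\nu\circ f_+-\nu\circ f_-\|_1\Big).\tag{A.2}$$
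It follows by integrating $\|\hat f-f_+\|^2+\|\hat f-f_-\|^2\ge\frac12\|f_+-f_-\|^2$ against the minimum of the two joint densities.
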